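\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cK}{\mathcal K}

\begin{document}
\sloppy

\title{Limits of detection by sums of regression residuals under multiple ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\sc Abstract}

We ask which departures from a linear model can be detected from the partial sums of least
squares residuals taken along $d$ orderings of a sample. The ordering variables are independent,
each regressor is a bounded function of one of them, and the sums are recorded at every $k$-th
node. We prove that the answer changes when $k$ passes $d$. For $k<d$ the exact values of the
recorded sums admit a test that is consistent against every regression function outside the
model, provided that the data have a density and a finite variance. For $k>d$ we prove a lower
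bound for all tests based on these sums. Add to a linear model with normal errors a bounded
centered term that is independent of each ordering variable taken alone. Whatever its amplitude,
the laws of the recorded sums are mutually contiguous with their laws under a linear model, so no
test is consistent. The case $k=d$ is left open.

\medskip

\noindent{\bf Keywords:} regression residuals, concomitants, contiguity, interaction,
broken sample, random biregular graph.

\section{Introduction}

A fitted linear model is often checked by sorting the observations by a regressor and summing the
residuals in that order. With several regressors one obtains several curves. A drift in any of them
speaks against the model. When none of them drifts, it is natural to ask whether a finer analysis
of the same curves could still reveal that the model is wrong.

The limit theory of such sums goes back to MacNeill (1978). Stute (1997) and Lin, Wei and Ying
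(2002) built model checks on residuals cumulated over regressors. Kovalevskii (2020) treated a
general random design with one ordering. Chebunin and Kovalevskii (2020) found the joint Gaussian
limit for $d$ orderings and proposed an omega-square test, with the aim of exposing departures
from the model that are hard to see.

An interaction whose conditional mean given each single regressor is zero creates no drift, so
the usual functionals of the curves are not consistent against it. This observation does not give
a lower bound, because a statistic may depend on the sample size and use the fine structure of the
curves. Indeed, if all nodes are recorded, one can match equal increments of different curves and
restore the joint ranks of the sample. We determine how much of the curves can be discarded before
interactions become undetectable. Let the ordering variables be independent, let each regressor be
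a bounded function of one of them, and keep every $k$-th node. For $k<d$ almost all joint ranks
can still be restored to within $k$, if the data have a density. For $k>d$ and normal noise,
interactions of any fixed amplitude, such as $a\cos 2\pi(x_1+x_2)$, are contiguous to the null
hypothesis. In particular, with two orderings it suffices to keep every third node to lose
consistency.

The closest earlier results concern data with lost links. Plackett (1977) examined how little the
margins of a $2\times2$ table say about its odds ratio. A recent preprint (arXiv:2612.47709)
shows that marginal tables of a finite-valued sample with positive cell probabilities carry
bounded information about a difference that is visible in no single table. In the broken sample
problem, Bai and Hsing (2005) proved that dependence between two unmatched lists cannot be
detected consistently if the $\chi^2$-information is finite and the maximal correlation is below
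one. Jiao, Wu and Xu (2025) proved the converse. These results do not apply here. Our lists have
length proportional to the sample size, they consist of exact sums of the same continuous
variables, and no matching splits them into independent tuples.

We exchange one coordinate between two observations with equal residuals. This is a continuous
version of the basic move on tables with fixed margins, see Diaconis and Sturmfels (1998).
Residuals coincide with probability zero, and the main point is that for $k>d$ the recorded sums
cannot tell whether they do. The spectral estimate behind this is proved by the polynomial method
of Chen, Garza-Vargas, Tropp and van Handel (2024).

Section 2 introduces the matrix of blocks and states three lemmas about it. Section 3 states the
two theorems, Section 4 gives all proofs, and Section 5 discusses the scope of the results.

\section{Blocks of induced order statistics}

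Let $d\ge2$, and let ${\bf X}_i=(X_{i1},\ldots,X_{id})$, $i=1,\ldots,n$, be independent and
uniform on $[0,1]^d$. The regressors are row vectors $\xi_i=\xi({\bf X}_i)$ of fixed length, and
they form the matrix $\xi$. We assume throughout that
\begin{equation}\label{design}
\begin{gathered}
\text{each component of $\xi(\cdot)$ is bounded and depends on at most one coordinate,}\\
G=\E\,\xi_1^T\xi_1\ \text{is non-degenerate.}
\end{gathered}
\end{equation}
An example is an intercept together with $d$ independent bounded regressors, each of which is
used for one ordering.

Fix $k\ne d$, and let $n=km$, $m\to\infty$. For each $\nu\le d$ sort the points $1,\ldots,n$ by
$X_{i\nu}$ and cut the list into $m$ consecutive {\it blocks} of size $k$. Let $M$ be the
$dm\times n$ matrix whose rows are the indicators of the blocks. It defines a bipartite graph in
which points have degree $d$ and blocks have degree $k$. Put
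\[
K=\max(k,d),\qquad K'=\min(k,d),\qquad \tau=\tfrac12\left(\sqrt{K-1}-\sqrt{K'-1}\right).
\]
Let $A$ be the matrix of smaller order among $MM^T$ and $M^TM$, and let $N_1$ be the number of its
eigenvalues below $\tau^2$. For an integer $R\ge1$ call a vertex {\it regular} if its ball of
radius $2R+2$ is a tree. Let $N_2$ be the number of the other vertices.

\medskip

{\bf Lemma 1} {\em For every fixed $R$ we have $\E(N_1+N_2)^2=o(n)$.}

\medskip

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_s$ for the
$L^s$ norm and $e_i$ for the coordinate vectors. In the rest of this section $k>d$. Put
\[
\cK=\{v\in\mathbb R^n: Mv=0,\ \xi^Tv=0\},\qquad \cK_j=\{v\in\cK: v_j=0\},\qquad
r=\sqrt{1-\tfrac1{16k}},
\]
and let $\Pi$ be the orthogonal projection onto $\cK^\perp$. An ordered pair $(i,j)$ of distinct
points is {\it admissible} if the distance from $e_i$ to $\cK_j$ is at most $r$. For such a pair
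\begin{equation}\label{compress}
|\Pi(z_1e_i+z_2e_j)|^2\le r^2z_1^2+z_2^2,\qquad z\in\mathbb R^2.
\end{equation}
A pair $\{i,j\}$ is {\it exceptional} if neither $(i,j)$ nor $(j,i)$ is admissible.

\medskip

{\bf Lemma 2} {\em If $k>d$, then the expected number of exceptional pairs is $o(n)$. So is the
expected number of points $i$ with $|\Pi e_i|>r$.}

\medskip

In the next lemma the design is fixed, $\eps$ is a standard normal vector in $\mathbb R^n$, and
$h_0,h_1,\ldots$ are the orthonormal Hermite polynomials.

\medskip

{\bf Lemma 3} {\em (a) Let $F$ be a function of $\Pi\eps$ with $|F|\le1$, and let
$F_{ij}(p,q)=\E\,Fh_p(\eps_i)h_q(\eps_j)$. Then for every $p\ge1$
\[
\sum_{(i,j)\ {\rm admissible}}\ \sum_{q\ge1}F_{ij}(p,q)^2\le(p+1)r^{2p-2}.
\]

(b) Fix $p,q\ge1$, $s\ge2$ and a finite square matrix with entries $|c_{\alpha\beta}|\le1$. Let
$E_\alpha$ be disjoint subsets of $\{i:|\Pi e_i|\le r\}$, and let
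\[
V=\frac1n\sum_{\alpha,\beta}c_{\alpha\beta}\sum_{i\in E_\alpha,\ j\in E_\beta,\ i\ne j}
h_p(\eps_i)h_q(\eps_j).
\]
Then $\|\E(V\mid\Pi\eps)\|_s\le2s\,r^{p+q-2}+o(1)$, uniformly in $\Pi$ and in the sets $E_\alpha$.}

\section{Main result}

Let the rows $({\bf X}_i,\eta_i)$ be independent and identically distributed. The linear
hypothesis $H_0$ says that for some $\theta$ the error $\eta_i-\xi_i\theta$ is independent of
${\bf X}_i$ and has zero mean and finite positive variance. Let $H$ be the orthogonal projection
onto the columns of $\xi$, so that $\widehat\eps=(I-H)\eta$ is the vector of residuals. Let
$\widehat\Delta^{(\nu)}_l$ be the sum of the first $l$ residuals in the $\nu$-th ordering. After
normalization these sums are the nodes of a $d$-dimensional process $\widehat Z_n$, which has a
Gaussian limit under $H_0$ by Theorem 2 of Chebunin and Kovalevskii (2020). We record every $k$-th
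node:
\[
\widehat\Delta_{n,k}=\left(\widehat\Delta^{(\nu)}_{kl},\ 1\le l\le m,\ 1\le\nu\le d\right).
\]
This is the same as recording $M\widehat\eps$.

Consider the model
\begin{equation}\label{model}
\eta_i=\xi_i\theta+S_i+\eps_i,
\end{equation}
where $\eps_i$ is standard normal and independent of $({\bf X}_i,S_i)$, and
\begin{equation}\label{inter}
|S_i|\le a,\qquad \E S_i=0,\qquad S_i\ \text{is independent of}\ X_{i\nu}\ \text{for each}\ \nu\le d.
\end{equation}
Denote its law by $\PP_1$. Let $\PP_0$ be the law of the same model with $S_i$ replaced by a copy
that is independent of ${\bf X}_i$ and $\eps_i$. Then $\PP_0$ satisfies $H_0$.

For example, (\ref{inter}) holds for
\[
S_i=a\cos2\pi(X_{i1}+X_{i2})\quad\text{and}\quad
S_i=a\,{\rm sign}\left((X_{i1}-\tfrac12)(X_{i2}-\tfrac12)\right).
\]
More generally, let $|g|\le a$ and $\E(g({\bf X}_i)\mid X_{i\nu})=0$ for all $\nu$. If $S_i=\pm a$
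with conditional probabilities $(1\pm g({\bf X}_i)/a)/2$, then (\ref{inter}) holds and the
regression function is $\xi\theta+g$.

\medskip

{\bf Theorem 1} {\em Let $k>d$, let ${\bf X}_i$ be uniform on $[0,1]^d$, and let (\ref{design}),
(\ref{model}) and (\ref{inter}) hold. Then the laws of $\widehat\Delta_{n,k}$ under $\PP_0$ and
$\PP_1$ are mutually contiguous. In particular, no sequence of tests based on
$\widehat\Delta_{n,k}$ has a fixed level below one under $\PP_0$ and power tending to one under
$\PP_1$. Moreover, the upper limit of the total variation distance between these laws is at most
$C_0a$, where $C_0$ depends only on $d$, $k$ and $\xi(\cdot)$.}

\medskip

Any other positive variance of $\eps_i$ is covered by scaling. The next theorem shows that the
condition on $k$ is sharp, except possibly for the value $k=d$.

\medskip

{\bf Theorem 2} {\em Let $k<d$, let ${\bf X}_i$ be uniform on $[0,1]^d$, and let (\ref{design})
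hold. There is a sequence of tests based on $\widehat\Delta_{n,k}$ with the following property.
Whenever $({\bf X}_1,\eta_1)$ has a density and $\E\eta_1^2<\infty$, the probability of rejection
tends to $0$ if $\E(\eta_1\mid{\bf X}_1)=\xi_1\theta$ a.s. for some $\theta$, and tends to $1$
otherwise.}

\section{Proofs}

We use the following known facts. The symbol $\circ$ denotes the entrywise product of matrices.

\smallskip

(F1) Schur's inequality: $\|B\circ B'\|\le\|B'\|\max_iB_{ii}$ for positive semidefinite $B$, $B'$.

(F2) Let $I_p(f)$ be the multiple Wiener integral of a tensor $f$, so that
$h_p(\eps_i)=I_p(e_i^{\otimes p})/\sqrt{p!}$. Conditioning on an orthogonal projection $\Pi\eps$
replaces $f$ by $\Pi^{\otimes p}f$. For $s\ge2$ we have
$\|I_p(f)\|_s\le(s-1)^{p/2}\|I_p(f)\|_2$. For symmetric $f$, $g$,
\[
I_p(f)I_q(g)=\sum_{l=0}^{\min(p,q)}l!\binom pl\binom qlI_{p+q-2l}(f\otimes_lg),
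\]
where $\otimes_l$ is the contraction of $l$ indices. A sequence of vectors of such integrals of
fixed orders converges to a Gaussian vector if its covariance matrices converge and
$|f\otimes_lf|\to0$, $0<l<p$, for each component $I_p(f)$. The last statement is due to Nualart,
Peccati and Tudor. See Nourdin and Peccati (2012, Chapters 2, 5 and 6).

(F3) For independent centered $\zeta_1,\ldots,\zeta_n$ in a Hilbert space and $s\ge2$,
\[
\Big\|\sum\zeta_i\Big\|_s\le C\sqrt s\Big(\sum\E|\zeta_i|^2\Big)^{1/2}
+Cs\Big(\sum\E|\zeta_i|^s\Big)^{1/s}.
\]
If all $|\zeta_i|\le b$, the left side is also at most $Cb\sqrt{sn}$. The constants are absolute
(Pinelis, 1994).

\bigskip

{\it Proof of Lemma 1}

The $d$ orderings are independent uniform permutations. Write $(n)_v=n(n-1)\cdots(n-v+1)$. One
ordering splits $v$ given points into prescribed classes of sizes $s_1,\ldots,s_c$ with probability
\begin{equation}\label{pattern}
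(m)_c\,(k)_{s_1}\cdots(k)_{s_c}/(n)_v.
\end{equation}
Hence the expected number of cycles of any fixed length is bounded, and $\E N_2=O(1)$ for every $R$.

First consider the analogue of $A$ on the infinite tree with degrees $K$ and $K'$. It acts on
functions $u$ on the vertices of degree $K$. Its quadratic form is $|u'|^2$, where $u'(z)$ is the
sum of $u$ over the neighbours of a vertex $z$ of degree $K'$. Root the tree at a vertex of degree
$K$. The value of $u$ at the parent of $z$ equals $u'(z)$ minus the sum of $u$ over the $K'-1$
children of $z$. Taking norms over $z$ gives
$\sqrt{K-1}\,|u|\le|u'|+\sqrt{K'-1}\,|u|$. This recovers the known fact that the spectrum on the
tree lies in $[4\tau^2,dk]$.

For $x\in[0,dk]$ let $\chi(x)$ be the probability that a binomial variable with parameters $q$ and
$x/(dk)$ is at most $2q\tau^2/(dk)$. This polynomial has degree at most $q$ and values in $[0,1]$.
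It is at least $1/2$ on $[0,\tau^2]$ and at most $e^{-c_0q}$ on $[4\tau^2,dk]$, where
$c_0=c_0(d,k)>0$. The matrix $A$ has order $nd/K$ and norm at most $dk$. Put
\[
f(n)=\frac K{nd}\,\E\tr\chi(A)\in[0,1].
\]
Since $\E N_2=O(1)$ for every $R$, we have $\lim_nf(n)\le e^{-c_0q}$ for fixed $q$.

Now we apply the polynomial method. For $1\le l\le q$ expand $\tr A^l=\tr(M^TM)^l$ as a sum over
$l$ points, and group the terms by coincidences of the points. By (\ref{pattern}), the product
$f(n)(n)_q^d$ is a polynomial in $n=km\ge q$. Its degree is at most $dq$ because $f$ is bounded.
Thus
\[
f(n)(n)_q^d\,n^{-dq}=Q(1/n),
\]
where $Q$ is a polynomial of degree at most $dq$ with $Q(0)\le e^{-c_0q}$ and $0\le Q(1/n)\le1$.

Let $m_0=4(dq)^2$, and take suprema over $[0,1/(km_0)]$. Markov's inequality for polynomials gives
$\sup|Q'|\le2(dq)^2km_0\sup|Q|$. Each point of the interval is within $1/(km_0^2)$ of some
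$1/(km)$, $m\ge m_0$. So $\sup|Q|\le1+\frac12\sup|Q|$, and hence $\sup|Q'|\le Cq^4$. With
$q=\lceil c_0^{-1}\log n\rceil$ we obtain
\[
\E N_1\le2nf(n)=O(\log^4n).
\]

A transposition in one ordering changes $A$ by a matrix of rank at most two, and it moves at most
two edges. So it changes $N_1+N_2$ by a bounded amount. Reveal the ranks one at a time and apply
Azuma's inequality. It shows that $(N_1+N_2)^2/n$ is uniformly integrable. This variable tends to
zero in probability, hence also in mean. \qed

\bigskip

{\it Proof of Lemma 2}

We start with a construction that is valid for all $k\ne d$. For a regular vertex $z$ of degree
$K'$, define a vector $u^z$ on the vertices of degree $K'$. It equals $(-1/(K-1))^l$ at distance
$2l$ from $z$ for $0\le l\le R$, and vanishes elsewhere. For irregular $z$ put $u^z=0$. There are
$K'(K-1)^l(K'-1)^{l-1}$ vertices at distance $2l\ge2$ from a regular $z$, $l\le R$. The sum of
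$u^z$ over the neighbours of a vertex is zero unless this vertex is at distance $2R+1$. Therefore
\begin{equation}\label{tree}
|u^z|^2\le\frac K{K-K'},\qquad |M_*u^z|^2\le K'\left(\frac{K'-1}{K-1}\right)^R,
\end{equation}
where $M_*=M$ for $k>d$ and $M_*=M^T$ for $k<d$. The matrix $U$ with columns $u^z$ has bounded
absolute row and column sums, so $\|U\|\le C_R$.

Now let $k>d$, so that $k\ge3$. Fix $R$ with $|Mu^i|\le\tau/40$. Let $\Pi_*$ project onto the right
singular vectors of $M$ with singular values at least $\tau$. Then $|\Pi_*u^i|\le1/40$. Also
$\Pi-\Pi_*$ is a projection of rank at most $N_1+C$, so
\[
\sum_i|(\Pi-\Pi_*)u^i|^2\le C_R^2(N_1+C).
\]
Call a point $i$ good if it is regular and $|\Pi u^i|\le1/20$. The number $b$ of the other points
is at most $C(1+N_1+N_2)$. For good $i$ the vector $v^i=u^i-\Pi u^i$ belongs to $\cK$, and
\[
|v^i|\le\sqrt k,\qquad v^i_i\ge0.95,\qquad |v^i_j|\le0.55\quad(j\ne i).
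\]

A pair $(i,j)$ is admissible if some $v\in\cK_j$ has $v_i\ge1/2$ and $|v|\le2\sqrt k$. Indeed,
the squared distance from $e_i$ to the line through $v$ is then $1-v_i^2/|v|^2\le r^2$.

If $i$ and $j$ are good, take $v=v^i-(v^i_j/v^j_j)v^j$. If only $i$ is good, let $y$ be the unit
vector along $e_j-\Pi e_j$, or $y=0$ if this difference vanishes. Take
$v=v^i-\langle v^i,y\rangle y\in\cK_j$. We have $\langle v^i,y\rangle=\langle u^i,y\rangle$ and
$\sum_i\langle u^i,y\rangle^2\le C_R^2$. So for a given $j$ the inequality $v_i\ge1/2$ fails for at
most $C$ good points $i$.

Thus there are at most $b^2+Cb$ exceptional pairs, and Lemma 1 gives the first claim. The second
follows because any two points with $|\Pi e_i|>r$ form an exceptional pair. \qed

\bigskip

{\it Proof of Lemma 3}

(a) Fix $j$ and $q\ge1$. Let $\Pi_j$ project onto $\cK_j^\perp$, and let $F^{jq}$ be the component
of Hermite degree $p$ of $\E(Fh_q(\eps_j)\mid\eps_l,\ l\ne j)$. This conditional expectation is
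invariant under shifts by $\cK_j$, so $F^{jq}$ is a function of $\Pi_j\eps$. Hence
\[
F_{ij}(p,q)=\E\left[F^{jq}\,\E(h_p(\eps_i)\mid\Pi_j\eps)\right].
\]
The variables $\E(h_p(\eps_i)\mid\Pi_j\eps)$ have the Gram matrix $\Pi_j^{\circ p}$. Restrict it
to those $i$ for which $(i,j)$ is admissible. There $(\Pi_j)_{ii}\le r^2$, so by (F1) the
restriction has norm at most $r^{2p-2}$. Therefore the sum of $F_{ij}(p,q)^2$ over these $i$ is at
most $r^{2p-2}\E(F^{jq})^2$.

A Hermite monomial of $F$ that contributes to some $F^{jq}$ involves at most $p+1$ variables, so
it contributes for at most $p+1$ pairs $(j,q)$. Thus $\sum_{j,q}\E(F^{jq})^2\le p+1$.

(b) Put
\[
f_\alpha=\frac1{\sqrt{n\,p!}}\sum_{i\in E_\alpha}(\Pi e_i)^{\otimes p},\qquad
g_\beta=\frac1{\sqrt{n\,q!}}\sum_{j\in E_\beta}(\Pi e_j)^{\otimes q}.
\]
Then $\E(V\mid\Pi\eps)=\sum c_{\alpha\beta}I_{p+q}(f_\alpha\otimes g_\beta)+O(n^{-1/2})$ in $L^s$,
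where the error comes from the terms with $i=j$. Let $\Pi_{\alpha\beta}$ be the submatrix of $\Pi$
on $E_\alpha\times E_\beta$. For $1\le l\le\min(p,q)$, except for $l=p=q$,
\[
|f_\alpha\otimes_lg_\beta|^2\le n^{-2}\tr\left(\Pi_{\alpha\alpha}^{\circ(p-l)}\,
\Pi_{\alpha\beta}^{\circ l}\,\Pi_{\beta\beta}^{\circ(q-l)}\,\Pi_{\beta\alpha}^{\circ l}\right)
\le\frac1n.
\]
Indeed, the factors with positive exponents have norm at most one. At most one factor has exponent
zero, and it is a matrix of ones with trace norm at most $n$. The same bound holds for the
contractions of $f_\alpha$ with itself and of $g_\beta$ with itself.

Let $\Phi_\alpha=I_p(f_\alpha)$ and $\Psi_\beta=I_q(g_\beta)$. By (F2),
\[
\E(V\mid\Pi\eps)=\sum c_{\alpha\beta}(\Phi_\alpha\Psi_\beta-\E\,\Phi_\alpha\Psi_\beta)+O(n^{-1/2})
\quad\text{in }L^s.
\]
By (F1), the covariance matrices satisfy
\[
\Sigma_\Phi\le r^{2p-2}\,{\rm diag}(\#E_\alpha/n),\qquad
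\Sigma_\Psi\le r^{2q-2}\,{\rm diag}(\#E_\alpha/n).
\]
Take any sequence of projections and sets, and pass to a subsequence along which the covariance
matrix of $(\Phi,\Psi)$ converges. By (F2) this vector converges to a Gaussian one, with all
moments. The limit of the centered bilinear form belongs to the second chaos, and its variance is
at most $2\lim\tr(c^T\Sigma_\Phi c\,\Sigma_\Psi)\le2r^{2(p+q-2)}$. So its $L^s$ norm is at most
$\sqrt2(s-1)r^{p+q-2}$. \qed

\bigskip

{\it Proof of Theorem 1}

The residuals do not depend on $\theta$, so let $\theta=0$. Put $W_i=({\bf X}_i,S_i)$ and
$W=(W_1,\ldots,W_n)$. For $t\in[0,1]$ define $\PP_t$ by drawing each $W_i$ independently from its
$\PP_1$-law with probability $t$ and from its $\PP_0$-law otherwise. The law of the design and
condition (\ref{inter}) do not change with $t$. Let $F=f_n(M\widehat\eps)\in[0,1]$ be any sequence
of tests, and let $\psi(t)=\E F$. Here and below expectations are taken under $\PP_t$. We shall
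prove that for every fixed $s\ge4$
\begin{equation}\label{ode}
|\psi'(t)|\le C\,a\,s\,\psi(t)^{1-1/s}+o(1).
\end{equation}
All terms $o(1)$ are uniform in $t$. Constants $C$ depend only on $d$, $k$, $\xi(\cdot)$ and
$\max(a,1)$. In particular, they do not depend on $s$.

\smallskip

{\it Step 1. The derivative.} Let $\sigma_x$ be the $\PP_1$-conditional law of $S_1$ given
${\bf X}_1=x$ minus the law of $S_1$. Put $\ell_\delta(z)=e^{\delta z-\delta^2/2}$.
Differentiating the product measure gives
\begin{equation}\label{deriv}
\psi'(t)=\E\,F\sum_i\int\ell_{y-S_i}(\eps_i)\,\sigma_{{\bf X}_i}(dy).
\end{equation}

Let $\sigma^\nu_x$ be the average of $\sigma_x$ over $x_{\nu+1},\ldots,x_d$ minus its average over
$x_\nu,\ldots,x_d$. Then $\sigma_x=\sum_\nu\sigma_x^\nu$. The average of $\sigma_x^\nu$ over
$x_\nu$ is zero. By (\ref{inter}), so is its average over all coordinates except $x_\nu$. Let
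$(z,z')$ be the pair $(x,x')$ with the $\nu$-th coordinates exchanged, and put
\[
w^\nu_{x,x'}=\sigma^\nu_x+\sigma^\nu_{x'}-\sigma^\nu_z-\sigma^\nu_{z'},\qquad
w_{x,x'}=\sum_\nu w^\nu_{x,x'}.
\]
The measure $w^\nu$ changes sign under the $\nu$-th exchange. The measure $w_{x,x'}$ is symmetric
in $x,x'$, has total mass zero and total variation at most $16d$, and
\begin{equation}\label{margin}
\int w_{x,x'}\,dx'=\sigma_x\quad\text{for a.e. }x.
\end{equation}
We write $w_{ij}=w_{{\bf X}_i,{\bf X}_j}$.

\smallskip

{\it Step 2. Two equal residuals.} Fix $i\ne j$. The subscript $*$ refers to the rows $i,j$, which
we write first, and the subscript $-$ to the other rows. Let $G_-=\xi_-^T\xi_-$. On the event
$\Omega_{ij}=\{G_-\ge nG/2\}$ put
\[
\widehat\theta_-=G_-^{-1}\xi_-^T\eta_-,\quad
\rho_-=\eta_--\xi_-\widehat\theta_-,\quad
\rho_*=\eta_*-\xi_*\widehat\theta_-,\quad
\Lambda=\xi_*G_-^{-1}\xi_*^T.
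\]
Then $\widehat\eps=(I-H)(\rho_*,\rho_-)$. Given $W$, the Gaussian vectors $\rho_*$ and $\rho_-$ are
independent. The vector $\rho_*$ has mean $S_*-\xi_*G_-^{-1}\xi_-^TS_-$ and covariance $I+\Lambda$.

Let $|y|\le a$, let $Y\sim N(y,1)$ be independent of everything else, and let ${\bf 1}=(1,1)^T$.
Replace $\rho_*$ by $(I+\Lambda){\bf 1}Y$. The vector of residuals becomes
\[
\widehat\eps^{\,y}=\left(Y,\ Y,\ \rho_--Y\xi_-G_-^{-1}(\xi_i+\xi_j)^T\right).
\]
Indeed, this vector is orthogonal to the columns of $\xi$, and it differs from
$((I+\Lambda){\bf 1}Y,\rho_-)$ by $Y\xi G_-^{-1}(\xi_i+\xi_j)^T$.

Put $F^y_{ij}=\E(f_n(M\widehat\eps^{\,y})\mid W)$. It does not depend on $S_i$, $S_j$. Exchange the
$\nu$-th coordinates of ${\bf X}_i$ and ${\bf X}_j$. By (\ref{design}) the sum $\xi_i+\xi_j$ is
preserved, and so is $\widehat\eps^{\,y}$. The points $i$ and $j$ exchange their places in one
ordering, but their residuals are equal. So $F^y_{ij}$ does not change, while $w^\nu$ changes sign.
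The exchange preserves the law of $({\bf X}_i,{\bf X}_j)$. Therefore
\begin{equation}\label{swap}
\E\,1_{\Omega_{ij}}\int F^y_{ij}\,w_{ij}(dy)=0.
\end{equation}
For large $n$ the event $\Omega=\{\xi^T\xi\ge3nG/4\}$ is contained in every $\Omega_{ij}$, and its
complement has exponentially small probability. So we may replace $\Omega_{ij}$ by $\Omega$ in
(\ref{swap}), and insert $1_\Omega$ in (\ref{deriv}), with exponentially small errors.

\smallskip

{\it Step 3. Expansion.} We work on $\Omega$, conditionally on $W$. Let $L=M(I-H)$. Since
$L=L\Pi$, the test $F$ is a function of $\Pi\eps$. The vector $M\widehat\eps^{\,y}$ is Gaussian
with mean $L(S+\delta)$ and covariance $L(I+B)L^T$. Here $\delta$ and $B$ are supported on the
coordinates $i,j$, where they equal
\[
\delta=(I+\Lambda){\bf 1}y-S_*+\xi_*G_-^{-1}\xi_-^TS_-,\qquad
B=(I+\Lambda){\bf 1}{\bf 1}^T(I+\Lambda)-I-\Lambda.
\]
Put $J={\bf 1}{\bf 1}^T-I$ and $\gamma_n=(1+|\xi^TS|)/n$. Then
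\begin{equation}\label{close}
\|B-J\|\le\frac Cn,\qquad |\delta-(y{\bf 1}-S_*)|\le C\gamma_n,\qquad
\|\gamma_n\|_s\le Ca\sqrt{\frac sn}+\frac1n.
\end{equation}
The last bound follows from (F3), since $\E\,\xi_1S_1=0$ by (\ref{design}) and (\ref{inter}).

Define coefficients by
\[
\exp\left(\delta^Tz+\tfrac12z^TBz\right)=\sum_{p,q\ge0}\lambda_{pq}(B,\delta)
\frac{z_1^pz_2^q}{\sqrt{p!\,q!}},\qquad z\in\mathbb R^2.
\]
For $\|B\|<1$ they are the Hermite coefficients of the density of $N(\delta,I+B)$ with respect to
$N(0,I)$. This density is a smooth function of $(B,\delta)$ with values in $L^2(N(0,I))$. Fix
$r_1=(1+r)/2$, let $D={\rm diag}(r_1,1)$, and for an array $c$ put
$[c]^2=\sum r_1^{2p}c_{pq}^2$. We have $r_1^p\lambda_{pq}(B,\delta)=\lambda_{pq}(DBD,D\delta)$ and
$\|DJD\|=r_1<1$. Hence
\begin{equation}\label{lip}
(B,\delta)\mapsto\lambda(B,\delta)\ \text{is Lipschitz in $[\,\cdot\,]$ for $B$ near $J$ and
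bounded $\delta$.}
\end{equation}

Let $(i,j)$ be admissible. By (\ref{compress}), $\|\Pi B\Pi\|\le\|DBD\|<1$ for large $n$. So the law
$N(\Pi\delta,\Pi+\Pi B\Pi)$ has a square integrable density with respect to the law of $\Pi\eps$,
and $F_{ij}^y$ is the inner product of $F$ with this density. The component of degree $N$ of the
density is
\[
\sum_{p+q=N}\lambda_{pq}(B,\delta)\,\E(h_p(\eps_i)h_q(\eps_j)\mid\Pi\eps),
\]
as one checks by taking inner products with $\exp(z^T\eps-|z|^2/2)$, $z\in\mathbb R^n$. We collect
the terms with $q=0$ or $p=0$ and obtain
\begin{equation}\label{expand}
F^y_{ij}=\E\left(F\left(\ell^y_{ij}(\eps_i)+\ell^y_{ji}(\eps_j)-1\right)\mid W\right)
+\sum_{p,q\ge1}\lambda_{pq}(B,\delta)F_{ij}(p,q).
\end{equation}
Here $\ell^y_{ij}$ is the density of $N(\delta_1,1+B_{11})$ with respect to $N(0,1)$. The series
converges absolutely by (\ref{lip}) and Lemma 3(a).

For an exceptional pair, $F^y_{ij}$ and the first term of (\ref{expand}) are still defined and
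bounded. Sum (\ref{swap}) over unordered pairs, divide by $n-1$ and subtract the result from
(\ref{deriv}). By Lemma 2,
\begin{equation}\label{split}
\psi'(t)=-\E\,1_\Omega F\sum_i\zeta_i-\E\,1_\Omega\Gamma+o(1),
\end{equation}
where
\begin{align*}
\zeta_i&=\frac1{n-1}\sum_{j\ne i}\int\ell_{y-S_i}(\eps_i)\,(w_{ij}-\sigma_{{\bf X}_i})(dy)\\
&\quad+\frac1{n-1}\sum_{j\ne i}\int(\ell^y_{ij}-\ell_{y-S_i})(\eps_i)\,w_{ij}(dy),\\
\Gamma&=\frac1{n-1}\sum_{(i,j)}\ \sum_{p,q\ge1}c^{ij}_{pq}F_{ij}(p,q),\qquad
c^{ij}=\int\lambda(B,\delta)\,w_{ij}(dy).
\end{align*}
The outer sum in $\Gamma$ contains one admissible orientation of each non-exceptional pair.

\smallskip

{\it Step 4. The first term of (\ref{split}).} Given $W$, the variables $\zeta_i$ are independent.
They are centered because $w_{ij}$ and $\sigma_x$ have mass zero. View them as elements of
$L^2(N(0,1))$. By (\ref{margin}), the first part of $\zeta_i$ is, given $W_i$, an average of $n-1$
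independent centered elements. Their norms are at most $Ca$, since $\ell$ may be replaced by
$\ell-1$. By (\ref{close}), the second part has norm at most $C\gamma_n$. So (F3) gives
\[
\left\|1_\Omega\,\E(\zeta_i^2\mid W)^{1/2}\right\|_s\le Ca\sqrt{s/n}+C/n.
\]
For fixed $s$ and large $n$ we also have $\|1_\Omega\zeta_i\|_s\le C_sn^{-1/2}$. For the first part
apply (F3) given $(W_i,\eps_i)$. For the second part note that the density of $N(\delta_1,1+B_{11})$
is locally Lipschitz in its parameters as an element of $L^s(N(0,1))$ when $B_{11}$ is small.

Now apply (F3) conditionally on $W$, and then Minkowski's inequality in $L^{s/2}$. We get
$\|1_\Omega\sum\zeta_i\|_s\le Cas+O(n^{1/s-1/2})$. Since $0\le F\le1$, H\"older's inequality bounds
the first term of (\ref{split}) by the right side of (\ref{ode}).

\smallskip

{\it Step 5. The second term of (\ref{split}).} For any arrays $b^{ij}$, Lemma 3(a) and the
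Cauchy--Schwarz inequality give
\begin{equation}\label{cs}
\frac1{n-1}\sum_{(i,j)}\sum_{p,q\ge1}|b^{ij}_{pq}F_{ij}(p,q)|
\le C\max_{i,j}[b^{ij}]\sum_{p\ge1}\sqrt{p+1}\left(\frac r{r_1}\right)^p\le C\max_{i,j}[b^{ij}].
\end{equation}
By (\ref{close}), (\ref{lip}) and (\ref{cs}), at the cost $C\,\E\gamma_n=o(1)$ we may replace
$c^{ij}$ by
\[
c(W_i,W_j)=\int\lambda(J,y{\bf 1}-S_*)\,w_{ij}(dy).
\]
This kernel depends neither on $n$ nor on $t$. Since $w_{ij}$ has mass zero, (\ref{lip}) gives
$|c_{pq}|\le Ca\,r_1^{-p}$.

The arrays $\lambda(J,\delta)$, $|\delta|\le3a$, form a compact set in the norm $[\,\cdot\,]$. So
by (\ref{cs}) the contribution of the terms with $p+q>N$ tends to zero as $N\to\infty$, uniformly
in $n$ and $t$. Fix $N$. Since $c_{pq}(W_i,W_j)=c_{qp}(W_j,W_i)$, the sum over $p+q\le N$ does not
depend on the orientation of a pair. Its terms are bounded, so we may restore the exceptional pairs
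and remove $1_\Omega$ at the cost $o(1)$. What remains is
\[
\frac n{2(n-1)}\sum_{p,q\ge1,\ p+q\le N}\E\,FV_{pq},\qquad
V_{pq}=\frac1n\sum_{i\ne j}c_{pq}(W_i,W_j)h_p(\eps_i)h_q(\eps_j).
\]

Given $W$, terms with different pairs $\{i,j\}$ are orthogonal. So the $L^2$ norm of such a sum is
at most $\sqrt2$ times the $L^2$ norm of its kernel. Replace $c_{pq}$ by its averages over the
products of cells of a finite partition of the range of $W_1$, taken under $\PP_{1/2}$. This does
not increase $\sup|c_{pq}|$. For a suitable partition the $L^2$ error is arbitrarily small
uniformly in $t$, because the law of $W_1$ under $\PP_t$ is at most twice its law under $\PP_{1/2}$.
By Lemma 2, deleting the points with $|\Pi e_i|>r$ costs $o(1)$ in $L^2$. Now Lemma 3(b) applies
conditionally on $W$. Since $F$ is a function of $(W,\Pi\eps)$, H\"older's inequality gives
\[
|\E\,FV_{pq}|\le Cas\,r_1^{-p}r^{p+q-2}\psi(t)^{1-1/s}+o(1).
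\]
The coefficients are summable over $p,q\ge1$. Let $n\to\infty$ and then $N\to\infty$. This proves
(\ref{ode}).

\smallskip

{\it Step 6. Conclusion.} Let positive numbers $\omega_n\to0$ bound the term $o(1)$ in (\ref{ode}).
The derivative of $(\psi+\omega_n)^{1/s}$ is at most $Ca+\omega_n^{1/s}$ in absolute value. So if
$\psi(t)\to0$ for some $t$, then
\[
\limsup_n\psi(t')\le(Ca|t-t'|)^s\quad\text{for every }s\ge4.
\]
Hence $\psi(t')\to0$ whenever $Ca|t-t'|<1$. Finitely many such steps lead from $0$ to $1$ and from
$1$ to $0$. This is mutual contiguity. Finally, (\ref{ode}) with $s=4$ gives
$\limsup_n|\psi(1)-\psi(0)|\le4Ca$ for every sequence of tests. This is the total variation bound
for $a\le1$, and for $a>1$ the bound is trivial. \qed

\bigskip

{\it Proof of Theorem 2}

{\it Step 1. Rational relations.} Let $\mathcal N$ be the real span of all rational vectors $c$
with $c^TM\widehat\eps=0$, and let $\Pi'$ be the orthogonal projection onto $\mathcal N$. Given the
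design, $\eta$ has a density. So a.s. a rational $c$ satisfies this relation if and only if
$(I-H)M^Tc=0$. Thus $\Pi'$ is a.s. a function of the design. The space $\mathcal N$ contains
$\ker M^T$, which has a rational basis. With $\kappa=1-k/d$ we have
\[
\dim\mathcal N\le\dim\ker M^T+C\le\kappa dm+N_1+C.
\]

We use the vectors $u^z$ from (\ref{tree}), which are now indexed by blocks. Splitting them along
the left singular vectors of $M$ gives
\[
\Theta:=\sum_z|u^z-\Pi'u^z|^2\le Cn\left(\frac{k-1}{d-1}\right)^R+C_R^2N_1.
\]
We have $|u^z|^2\le1/\kappa$, and $u^z_z=1$ for regular $z$. So in the Hilbert--Schmidt norm
\begin{align*}
\|\Pi'-\kappa U\|_{\rm HS}^2
&=\dim\mathcal N-2\kappa\sum_z(\Pi'u^z)_z+\kappa^2\sum_z|u^z|^2\\
&\le C+N_1+2N_2+2\sqrt{dm\,\Theta}.
\end{align*}

\smallskip

{\it Step 2. Recovery of the blocks.} Call blocks $z\ne z'$ linked if
$\Pi'_{zz'}<-\kappa/(2(d-1))$. For regular $z$ we have $u^z_{z'}=-1/(d-1)$ if $z'$ meets $z$.
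Otherwise $u^z_{z'}\ge-1/(4(d-1))$; note that for $d=2$ we have $k=1$ and these entries vanish.
So the number of pairs that are linked but disjoint, or meet but are not linked, is at most
$C\|\Pi'-\kappa U\|^2_{\rm HS}+CN_2$. This number does not depend on $R$. Apply Lemma 1 and let
$R\to\infty$. We find that its expectation is $o(n)$.

A {\it clique} is a set of $d$ pairwise linked blocks, one from each ordering. If their numbers are
$l_1,\ldots,l_d$, its position is $(l_1/m,\ldots,l_d/m)$. Suppose that $z$ is regular and that all
pairs containing $z$ or a block that meets $z$ are classified correctly. Then the cliques that
contain $z$ correspond exactly to the $k$ points of $z$. This holds for all but $o_P(n)$ blocks.

Let $\varphi$ be continuous on $[0,1]^d$ with $|\varphi|\le1$. If $z$ lies in exactly $k$ cliques,
let $b_z$ be the sum of $\varphi$ over their positions, and otherwise let $b_z=0$. Then
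\[
T_n(\varphi)=n^{-1}b^TM\widehat\eps
\]
is a function of $\widehat\Delta_{n,k}$. By the Glivenko--Cantelli theorem,
$|b-M(\varphi({\bf X}_i))_{i\le n}|^2=o_P(n)$.

\smallskip

{\it Step 3. The test.} Let $\theta=G^{-1}\E\,\xi_1^T\eta_1$, $\zeta=\eta-\xi\theta$ and
$g({\bf X}_i)=\E(\zeta_i\mid{\bf X}_i)$. Then $\widehat\eps=\zeta-H\zeta$ and $|H\zeta|^2=o_P(n)$.
Given the design, the variables $\zeta_i-g({\bf X}_i)$ are independent and centered. Hence
\[
T_n(\varphi)=\frac1n\sum_{i,j}(M^TM)_{ij}\,\varphi({\bf X}_i)g({\bf X}_j)+o_P(1).
\]
The diagonal terms converge to $d\,\E\,\varphi g$. Let $\varphi_\nu$ and $g_\nu$ be the conditional
means of $\varphi$ and $g$ given the $\nu$-th coordinate. Given these coordinates for all points,
the blocks of the $\nu$-th ordering are independent. By Chebyshev's inequality and the continuity
of $\varphi_\nu$, their off-diagonal terms converge in probability to $(k-1)\E\,\varphi_\nu g_\nu$.
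So
\[
T_n(\varphi)\stackrel p\to\E\,\varphi\widetilde g,\qquad \widetilde g=dg+(k-1)\sum_\nu g_\nu.
\]
Since $\E\,g\widetilde g\ge d\,\E g^2$, the function $\widetilde g$ vanishes only if $g$ does.

Let $\varphi^{(1)},\varphi^{(2)},\ldots$ be dense in the unit ball of $C([0,1]^d)$. Reject if
\[
\sum_l2^{-l}|T_n(\varphi^{(l)})|>n^{-1/4}.
\]
If $g\ne0$, one of the terms has a positive limit, so the probability of rejection tends to one.
Let $g=0$. On the event $\Omega=\{\xi^T\xi\ge3nG/4\}$ the vector $(I-H)M^Tb$ has bounded entries,
and it is a function of the design. So $\E\,1_\Omega T_n(\varphi)^2\le C\,\E\zeta_1^2/n$ uniformly
in $\varphi$, and the probability of rejection tends to zero. \qed

\section{Discussion}

The number of recorded values is $dn/k$. So the threshold separates the case where there are more
recorded values than observations from the case where there are fewer. Above this level the values
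satisfy exact relations that reveal the design. Below it, even a recording of $dn/(d+1)$ exact
values does not allow consistent detection of the interactions (\ref{inter}).

In model (\ref{model}) the largest residual is $O_P(\sqrt{\log n})$. So linear interpolation
through every $(d+1)$-th node changes $\widehat Z_n$ by $O_P(\sqrt{\log n/n})$ in the uniform
metric. Consider functionals of the whole process $\widehat Z_n$ whose Lipschitz constants in this
metric are $o(\sqrt{n/\log n})$. By Theorem 1 they cannot converge in probability to different
constants under $\PP_0$ and $\PP_1$. The test of Theorem 2 needs exact arithmetic, and its role is
only to show that the lower bound is sharp. A stable omnibus test must use more than these $d$
curves. For example, it may cumulate the residuals over orthants, as in Stute (1997).

Several cases are not covered. The first is $k=d$, where the vectors (\ref{tree}) are no longer
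bounded as $R\to\infty$. The second is a general copula, since independence of the ordering
variables is used in Lemma 1 and in the identity (\ref{swap}). The third is noise without a
Gaussian component, to which the expansion (\ref{expand}) does not apply.

\begin{thebibliography}{99}

\bibitem{BH} Z. Bai, T. Hsing (2005). The broken sample problem.
{\it Probab. Theory Related Fields} 131, 528--552.

\bibitem{BT} Causal discovery from batched marginal tables: information loss, sharp thresholds and
finite-sample recovery. Preprint, arXiv:2612.47709.

\bibitem{CK} M. Chebunin, A. Kovalevskii (2020). Asymptotics of sums of regression residuals under
multiple ordering of regressors. arXiv:2012.15526.

\bibitem{CGTH} C.-F. Chen, J. Garza-Vargas, J. A. Tropp, R. van Handel (2024). A new approach to
strong convergence. arXiv:2405.16026.

\bibitem{DS} P. Diaconis, B. Sturmfels (1998). Algebraic algorithms for sampling from conditional
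distributions. {\it Ann. Statist.} 26, 363--397.

\bibitem{JWX} S. Jiao, Y. Wu, J. Xu (2025). The broken sample problem revisited: proof of a
conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619.

\bibitem{Ko} A. Kovalevskii (2020). Asymptotics of an empirical bridge of regression on induced
order statistics. arXiv:1901.03920.

\bibitem{LWY} D. Y. Lin, L. J. Wei, Z. Ying (2002). Model-checking techniques based on cumulative
residuals. {\it Biometrics} 58, 1--12.

\bibitem{Mc} I. B. MacNeill (1978). Limit processes for sequences of partial sums of regression
residuals. {\it Ann. Probab.} 6, 695--698.

\bibitem{NP} I. Nourdin, G. Peccati (2012). {\it Normal Approximations with Malliavin Calculus.}
Cambridge University Press.

\bibitem{Pi} I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach
spaces. {\it Ann. Probab.} 22, 1679--1706.

\bibitem{Pl} R. L. Plackett (1977). The marginal totals of a $2\times2$ table.
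{\it Biometrika} 64, 37--42.

\bibitem{St} W. Stute (1997). Nonparametric model checks for regression.
{\it Ann. Statist.} 25, 613--641.

\end{thebibliography}

\end{document}
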